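# The exact almost sure size of function-indexed empirical processes based on uniform spacings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $D_{1,n},\dots,D_{n,n}$ be the spacings of the first $n-1$ terms of one infinite uniform sample, let $\mu$ be the standard exponential law and put $S_n(f)=\sum_i (f(nD_{i,n})-\mu f)$. We determine the almost sure size of $\sup_{f\in\mathcal F}|S_n(f)|$ without continuity or monotonicity assumptions. If $\mathcal F$ is a countable non-degenerate $\mu$-Donsker class with envelope in $L^4(\mu)$, for instance a single non-affine function in $L^4(\mu)$, then $\limsup_n \sup_f|S_n(f)|/(\sqrt n\,\Gamma_n)=1$ a.s. Here $\Gamma_n$ is the expected supremum of an explicit Gaussian process over the first $n$ integer dilates of $\mathcal F$. This gives a necessary and sufficient condition for the law of the iterated logarithm for such classes. That law fails for the indicator of a generic Borel set, and the best bound valid for every Borel set is $o(\sqrt{n\log n})$. For such classes with envelope only in $L^p(\mu)$, $p>2$, we characterize the almost sure upper bounds $\sqrt n\,b_n$ with $b_n\uparrow\infty$. We also decide which countable Glivenko–Cantelli classes with envelope in some $L^p(\mu)$, $p>1$, remain Glivenko–Cantelli for spacings. Both criteria involve one integral, which decides whether the spacings hit an arbitrary sequence of Borel sets infinitely often.

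**Keywords:** Uniform spacings, law of the iterated logarithm, Glivenko–Cantelli theorems, Donsker classes, Gaussian processes, integral tests.

## 1. Introduction and main results

Let $U_1,U_2,\dots$ be independent r.v.'s, uniform on $(0,1)$. At stage $n$ the points $U_1,\dots,U_{n-1}$ cut $(0,1)$ into $n$ intervals, which we call *gaps*. Their lengths, from left to right, are the uniform spacings $D_{1,n},\dots,D_{n,n}$. The limit law of $nD_{i,n}$ is $\mu(dx)=e^{-x}dx$, and we write $\mu f=\int f\,d\mu$.

Throughout, $\mathcal F$ is a countable class of Borel functions on $(0,\infty)$ with finite, $\mu$-integrable envelope $F=\sup_{f\in\mathcal F}|f|$, and $\|\cdot\|$ is the supremum norm over $\mathcal F$. With $X_1,X_2,\dots$ independent of law $\mu$, put

$$S_n(f)=\sum_{i=1}^n\big(f(nD_{i,n})-\mu f\big),\qquad S_n^*(f)=\sum_{i=1}^n\big(f(X_i)-\mu f\big).\tag{1.1}$$

The weak theory of $S_n$ is classical (Darling, 1953; Le Cam, 1958; Pyke, 1965). It exploits the fact that, for fixed $n$, the spacings are distributed as $X_1,\dots,X_n$ divided by their sum. This representation does not give the joint law in $n$, and Einmahl and van Zuijlen (1988, 1992) found that $S_n$ and $S_n^*$ can differ in their almost sure behaviour. Let $\hat F_n$ be the empirical distribution function of the variables $1-e^{-nD_{i,n}}$.

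**Theorem** (Einmahl and van Zuijlen, 1992). *Let $0\le\alpha<\frac12$. Let $q,\tilde q$ be bounded positive functions on $(0,1]$ with $q(t)/t^{1-\alpha}$ and $\tilde q(t)/t^{1-\alpha}$ non-increasing. Then $n^\alpha\sup_t|\hat F_n(t)-t|/(q(t)\tilde q(1-t))\to0$ a.s. if and only if*

$$\int_0^1 q(t)^{-1/(1-\alpha)}dt<\infty\quad\text{and}\quad\int_0^1\log(1/t)\,\tilde q(t)^{-1/(1-\alpha)}dt<\infty .$$

The logarithm in the right tail is absent in the i.i.d. case. One would like to know whether this is the only difference, and what replaces the classical strong limit theorems for a general statistic (1.1).

We show that there are much larger differences. A gap of length $x$ survives many stages, during which it contributes $f(nx),f((n+1)x),\dots$, so that $f$ is read along an arithmetic progression. This affects the largest terms of $S_n$ and also its Gaussian bulk. Our first result describes the effect on single terms. All proofs are in Section 2.

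**Theorem 1.** *Let $B_2,B_3,\dots$ be arbitrary Borel subsets of $(0,1)$. The probability that, for infinitely many $n$, some $D_{i,n}$ belongs to $B_n$ is $0$ or $1$ according as*

$$\int_0^1\sup\{n^2e^{-nx}:\ x\in B_n\}\,dx\tag{1.2}$$

*is finite or infinite (with $\sup\emptyset=0$).*

**Remark 1.** For $B_n=(0,c_n]$ with $c_n\downarrow0$ and $nc_n\le1$, the integral converges if and only if $\sum nc_n<\infty$. For $B_n=[c_n,1)$ with $c_n\downarrow0$ and $nc_n\ge2$, it converges if and only if $\sum n(e^{-nc_n}-e^{-nc_{n-1}})<\infty$. When $nc_n=\log n+\gamma\log\log n$, the latter means $\gamma>2$. So the two tails are governed by the same test.

For a sequence $a_n$ define

$$J(a_n)=\int_0^1\sup\{n^2e^{-nx}:\ n\ge2,\ F(nx)>a_n\}\,dx\ \le\ \sum_n n\,\mu(F>a_n).\tag{1.3}$$

By Theorem 1, $J(a_n)<\infty$ if and only if, almost surely, $\max_iF(nD_{i,n})\le a_n$ for all large $n$.

We turn to the bulk. Put

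$$\bar f(x)=f(x)-\mu f-(x-1)\int(y-1)f(y)\,\mu(dy),\qquad \sigma^2=\sup_{f\in\mathcal F}\mu\bar f^{\,2}.$$

Since the spacings add up to one, $S_n(f)=\sum_i\bar f(nD_{i,n})$. We shall assume that

$$\mu F^p<\infty\ \text{ for some }p>2,\qquad \sup_n n^{-1/2}E\|S_n^*\|<\infty,\qquad\sigma>0.\tag{A}$$

The middle condition holds for every $\mu$-Donsker class, and in particular for a single square integrable function. With $W$ a standard Brownian motion, define

$$G_t(f)=\int_0^\infty\sqrt t\,\bar f(tx)e^{-tx/2}\,dW(x),\qquad \Gamma_n=E\max_{1\le k\le n}\ \sup_{f\in\mathcal F}G_k(f),\tag{1.4}$$

where $t>0$ and $k$ runs through the integers. Under (A) the numbers $\Gamma_n$ are finite and increase to infinity. The following theorem is our main result.

**Theorem 2.** *Assume* (A).

(i) *If $\mu F^4<\infty$, or more generally if $J(\varepsilon\sqrt n\,\Gamma_n)<\infty$ for every $\varepsilon>0$, then*

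$$\lim_{n\to\infty}\frac1{\Gamma_n}\max_{k\le n}\frac{\|S_k\|}{\sqrt k}=1\quad\text{and}\quad\limsup_{n\to\infty}\frac{\|S_n\|}{\sqrt n\,\Gamma_n}=1\quad a.s.\tag{1.5}$$

*The same holds with $\sup_fS_n(f)$ in place of $\|S_n\|$.*

(ii) *Let $b_n\uparrow\infty$. Then $\|S_n\|=O(\sqrt n\,b_n)$ a.s. if and only if $\Gamma_n=O(b_n)$ and $J(\varepsilon\sqrt n\,b_n)<\infty$ for some $\varepsilon\in(0,\infty)$. Likewise, $\|S_n\|=o(\sqrt n\,b_n)$ a.s. if and only if $\Gamma_n=o(b_n)$ and $J(\varepsilon\sqrt n\,b_n)<\infty$ for every $\varepsilon>0$.*

The size of $\Gamma_n$ depends on the smoothness of $\mathcal F$ under dilation. Let $d_f(t)^2=E(G_{e^t}(f)-G_1(f))^2$, let $\omega(t)=\sup_f\sup_{0\le s\le t}d_f(s)$, and write

$$I_n(w)=\int_{1/n}^{1/2}\frac{w(t)}{t\sqrt{\log(1/t)}}\,dt .$$

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ such that, under* (A),

$$(\sigma-o(1))\sqrt{2\log\log n}\ \le\ \Gamma_n\ \le\ \sigma\sqrt{2\log\log n}+C_0I_n(\omega)+O(1).\tag{1.6}$$

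*Moreover, if $w\ge0$ is non-decreasing and $d_f\ge w$ near $0$ for some $f\in\mathcal F$, then $\Gamma_n\ge c_0I_n(w)-O(1)$.*

**Corollary 1.** *Assume* (A) *and $\mu F^4<\infty$. Then $\|S_n\|=o(\sqrt{n\log n})$ a.s. The law of the iterated logarithm*

$$\limsup_{n\to\infty}\frac{\|S_n\|}{\sqrt{2n\log\log n}}=\sigma\quad a.s.\tag{1.7}$$

*holds if and only if $\Gamma_n\sim\sigma\sqrt{2\log\log n}$. A sufficient condition is*

$$\omega(t)=o\Big(\big(\log\tfrac1t\,\log\log\tfrac1t\big)^{-1/2}\Big),\qquad t\downarrow0.\tag{1.8}$$

Condition (1.8) covers the statistics of Greenwood, Moran, Sherman and Kolmogorov–Smirnov, for which $\omega(t)=O(\sqrt t)$. Both (1.8) and the bound $o(\sqrt{n\log n})$ are sharp.

**Corollary 2.** (a) *Let $0<b_n=o(\sqrt{\log n})$. For all Borel sets $A$ outside a set of first category in the measure algebra of $\mu$,*

$$\limsup_{n\to\infty}\frac{S_n(1_A)}{\sqrt n\,b_n}=\infty\quad a.s.$$

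*The same holds with a suitable bounded continuous function in place of $1_A$.*

(b) *Let $\mathcal F=\{f\}$ with $f(x)=\sum_{j\ge j_0}c_j\cos(2^jx)$ and $j_0\ge2$. If $c_j=j^{-\beta}$ with $\frac12<\beta<1$, then (1.5) holds with $\Gamma_n\asymp(\log n)^{1-\beta}$. If $c_j=j^{-1}(\log j)^{-\gamma}$, then (1.5) holds with $\Gamma_n\asymp(\log\log n)^{1-\gamma}$ for $0\le\gamma\le\frac12$, and (1.7) holds for $\gamma>\frac12$. For $\gamma=\frac12$ and large $j_0$, (1.7) fails although (1.8) holds with $O$ in place of $o$.*

At the rates considered by Einmahl and van Zuijlen the Gaussian effect disappears and only the integral remains.

**Theorem 4.** *Let $0\le\alpha<\frac12$. Suppose that $\mu F^p<\infty$ for some $p>1/(1-\alpha)$ and that $E\|S_n^*\|=o(n^{1-\alpha})$. Then*

$$n^{\alpha-1}\|S_n\|\to0\ \text{ a.s.}\quad\Longleftrightarrow\quad J(\varepsilon n^{1-\alpha})<\infty\ \text{ for every }\varepsilon>0.$$

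For $\alpha=0$ the hypothesis on $S_n^*$ says that $\mathcal F$ is a $\mu$-Glivenko–Cantelli class. By (1.3), the integrals converge whenever $\mu F^{2/(1-\alpha)}<\infty$. A singularity away from the two tails already shows that this doubling of the exponent can be needed.

**Corollary 3.** *Let $f(x)=|x-1|^{-\beta}$, with $f(1)=0$. For $0<\beta<1$, $S_n(f)/n\to0$ a.s. if and only if $\beta<\frac12$. For $0<\beta<\frac12$, (1.7) holds if $\beta<\frac14$, and otherwise the upper limit in (1.7) is infinite.*

**Discussion of the results.** In the i.i.d. case every Donsker class with square integrable envelope obeys the law of the iterated logarithm (Dudley and Philipp, 1983). For spacings this is false even for one indicator function, and (1.5) takes its place. We know of no earlier result of this form.

The closest work on a single growing sample is that of Einmahl and van Zuijlen (1988, 1992) on weighted distribution functions, and that of Beirlant and van Zuijlen (1985) on strong laws for functions of ordered spacings. Tests for the extreme spacings, that is, for the half-lines of Remark 1, are due to Devroye (1981, 1982), Deheuvels (1982) and Einmahl and van Zuijlen (1988). The approximations of Aly, Beirlant and Horváth (1984) and Lo (2014) concern the distribution function and rest on the exponential representation. In stochastic geometry, Baryshnikov et al. (2008) give iterated logarithm bounds for particular stabilizing functionals, and Krebs (2021) treats growing windows.

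The role of (1.4) recalls the entropy criterion of Bourgain (1988), where Gaussian processes give necessary conditions for almost sure convergence. The supremum in (1.2) has a counterpart in Catlin's criterion in Diophantine approximation (see Koukoulopoulos and Maynard, 2020). In the proofs we use Le Cam's conditioning, and the Lindeberg argument with a smoothed maximum of Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013). Theorem 3 is a chaining estimate in the manner of Dudley and Fernique.

We do not treat the boundary exponents $p=2$ in Theorem 2 and $p=1/(1-\alpha)$ in Theorem 4. In particular, the theorem quoted above, which reaches the boundary for monotone weights, is not a special case of Theorem 4.

## 2. Proofs of the results

We begin with Theorem 1 and two lemmas, and then take the remaining results in the order in which they were stated. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\mathcal F$, but not on its members or on the sample size.

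A permutation of finitely many $U_i$ changes the spacings at finitely many stages only. Hence, by the Hewitt–Savage law, the events "infinitely often" below are trivial and the upper limits are a.s. constant.

**Proof of Theorem 1.** Denote the integrand in (1.2) by $\rho(x)$. For $1\le m\le n$ and $n\ge2$, the expected number of gaps with length in $dx$ that are present at both stages $m$ and $n$ is

$$m(m-1)(1-x)^{n-2}dx.\tag{2.1}$$

Suppose first that $\int\rho<\infty$. Call a gap a *hit* if it is present at some stage $n$ for which its length lies in $B_n$. Almost surely each gap is present during a finite run of consecutive stages, and only finitely many gaps are longer than $\frac12$. So it suffices to bound the expected number of hits of length at most $\frac12$.

Fix $x\le\frac12$, let $n_1<n_2<\cdots$ be the indices with $x\in B_n$, and put $n_0=1$. Classify the hits of length $x$ by the first of these stages at which they are present. By (2.1) their mean density at $x$ is at most

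$$4\sum_{j\ge1}\big\{n_j(n_j-1)-n_{j-1}(n_{j-1}-1)\big\}e^{-n_jx}.$$

The terms with $n_j\le1/x$ add up to at most the square of the largest such $n_j$, hence to at most $e\rho(x)$. If $n$ is the first $n_j$ exceeding $1/x$, the other terms add up to at most

$$n^2e^{-nx}+\int_n^\infty2te^{-tx}dt\le5n^2e^{-nx}\le5\rho(x).$$

Thus the expected number of hits is finite.

Now suppose that $\int\rho=\infty$. We prove a little more than was stated. Let $K_n\subset\mathbb R^{n-1}$ be symmetric Borel sets such that, for large $n$,

$$P\big((D_{2,n},\dots,D_{n,n})\in K_n\mid D_{1,n}=x\big)\ge\tfrac12\quad\text{whenever } nx\le2\log n.\tag{2.2}$$

We claim that almost surely, for infinitely many $n$,

$$D_{i,n}\in B_n\ \text{ and }\ (D_{j,n})_{j\ne i}\in K_n\quad\text{for some }i.\tag{2.3}$$

Where $\rho(x)>0$, let $n(x)$ be the least index attaining the supremum, and put $\nu(dx)=\rho(x)dx$. Fix a large $n_*$. The sets $\{x>\frac14\}$ and $\{n(x)<n_*\}$ have finite $\nu$-measure. So does $\{x\le\frac14,\ n(x)x>2\log(1/x)\}$, since there $\rho(x)\le4\log^2(1/x)$. Hence there is a Borel set $B$ with $\nu(B)=1$ on which

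$$x\le\tfrac14,\qquad n(x)\ge n_*,\qquad n(x)x\le2\log(1/x).\tag{2.4}$$

Let $Z$ be the number of gaps whose length $x$ lies in $B$ and which are present at stage $n(x)$. Let $Z'$ count those for which, in addition, the other spacings at that stage lie in $K_{n(x)}$. By (2.4) we have $n(x)x^2\le1$ and $n(x)x\le2\log n(x)$ on $B$. So (2.1), (2.2) and the exchangeability of the spacings give $c\le EZ'\le EZ\le C$.

To bound $EZ^2$, consider two distinct gaps $\Delta,\Delta'$ counted by $Z$, with lengths $x,y$ and with $n=n(x)\le m=n(y)$. Either they are disjoint, or $\Delta'\subset\Delta$, $y<x$ and $n<m$.

Condition on $\Delta$ being a gap of length $x$ at stage $n$. Suppose that $j$ of the next $m-n$ points fall outside $\Delta$. Then the lengths of the gaps outside $\Delta$ at stage $m$ are distributed as $1-x$ times the spacings of stage $n-1+j$. Since $j$ is binomial $(m-n,1-x)$, their mean density at $y$ is at most

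$$\frac{m^2}{1-x}\,E\Big(1-\frac y{1-x}\Big)^{n-3+j}\le\frac{m^2}{1-x}(1-y)^{m-3}\le Cm^2e^{-my}.$$

With $r=m-n$, the mean density at $y<x$ of the gaps inside $\Delta$ is

$$2r(1-y)^{r-1}+r(r-1)(x-y)(1-y)^{r-2}\le Cm^2e^{-my}\,\chi(x,y),$$

where $\chi(x,y)=e^{ny}(m^{-1}+x-y)$. Consequently

$$EZ^2\le C+C\iint\chi(x,y)\,\nu(dx)\nu(dy),$$

the integral being taken over $x,y\in B$ with $y<x$ and $n<m$.

If $ny\le\frac12\log(1/x)$, then $\chi\le C$. Indeed $e^{ny}\le x^{-1/2}$, which settles the case $m\ge1/x$, and if $m<1/x$ then $ny\le1$.

If $ny>\frac12\log(1/x)$, then (2.4) gives $y>x/4\ge x^2$, and so $my\le2\log(1/y)\le4\log(1/x)<8ny$. Thus $m/8<n<m$. For fixed $y$, the integral of $\chi$ with respect to $\nu(dx)$ over this region is therefore at most

$$\int_0^\infty m^2e^{-mz/8}(m^{-1}+z)\,dz=72.$$

Hence $EZ^2\le C$ and $P(Z'>0)\ge(EZ')^2/EZ^2\ge c$, with $c$ independent of $n_*$. So (2.3) occurs infinitely often with positive probability, and then with probability one. □

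We shall use Talagrand's (1996) inequality in the following form (see Massart, 2000). Let $\Phi$ be a countable class of functions with $|\phi|\le M$ and $\mu\phi^2\le s^2$, and let $Y_k=\sup_\Phi|\sum_{i\le k}(\phi(X_i)-\mu\phi)|$. Then, with an absolute constant $C$,

$$P\big(Y_k>C(EY_k+s\sqrt{kt}+Mt)\big)\le e^{-t},\qquad t>0.$$

**Lemma 1.** *In* (a) *and* (b), *let $k\ge4$ and $|u-k|\le k/2$.*

(a) *For $r\le3k/4$, the density of $(uD_{1,k},\dots,uD_{r,k})$ with respect to $\mu^r$ is at most $C\exp((u-k)^2/k)$.*

(b) *For $\Phi$ as above and $t>0$,*

$$P\Big(\sup_\Phi\Big|\sum_{i\le k}\big(\phi(uD_{i,k})-\mu\phi\big)\Big|>C(EY_k+s\sqrt{kt}+Mt)\Big)\le C\exp\big((u-k)^2/k-t\big).$$

(c) *If $H\ge0$, $\mu H^p<\infty$ and $\theta p>1$, there is a constant $K$ such that almost surely, for all large $n$, at most $K$ indices $i$ satisfy $H(nD_{i,n})>n^\theta$.*

**Proof.** The vector $(uD_{i,k})_{i\le k}$ has the law of $(X_i)_{i\le k}$ given that $\sum X_i=u$. So the density in (a) is $\gamma_{k-r}(u-x_1-\dots-x_r)/\gamma_k(u)$, where $\gamma_j$ is the gamma$(j)$ density. Stirling's formula gives $\sup\gamma_{k-r}\le Ck^{-1/2}\le C\gamma_k(k)$. The inequality $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$ gives $\gamma_k(u)\ge c\gamma_k(k)\exp(-(u-k)^2/k)$. This proves (a).

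For (b), split the sum into two halves and apply (a) and Talagrand's inequality to each, noting that $EY_r$ increases with $r$.

By (a) and Markov's inequality, the probability of at least $K$ exceedances in (c) is $O(n^{K(1-\theta p)})$. This is summable for large $K$. □

**Lemma 2.** *If $a_n\to\infty$, $E\|S_n^*\|=o(a_n)$ and $J(a_n)=\infty$, then $\limsup\|S_n\|/a_n\ge\frac12$ a.s.*

**Proof.** Take $B_n=\{x\in(0,1):F(nx)>a_n\}$, and let $K_n$ be the set of $(y_2,\dots,y_n)$ with $\|\sum_{i\ge2}(f(ny_i)-\mu f)\|\le a_n/4$. Given $D_{1,n}=x$, the vector $(nD_{i,n})_{i\ge2}$ has the law of $(uD_{i,k})_{i\le k}$ with $k=n-1$ and $u=n(1-x)$.

If $nx\le2\log n$, then Lemma 1(a), applied to the two halves of the sum, bounds the conditional probability of missing $K_n$ by $CE\|S_n^*\|/a_n\to0$. So (2.2) holds. Whenever (2.3) occurs, $\|S_n\|\ge a_n-\mu F-a_n/4$. □

We also need three standard Gaussian facts (see Boucheron, Lugosi and Massart, 2013). All processes in them are centred, Gaussian and countably indexed.

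* (G1) If $V$ is the finite supremum of a process with variances at most $s^2$, then $P(|V-EV|>t)\le2e^{-t^2/2s^2}$. For $q$ such suprema, $E\max_iV_i\le\max_iEV_i+s\sqrt{2\log q}$.
* (G2) (Sudakov–Fernique) If $E(Y_a-Y_b)^2\le E(Y'_a-Y'_b)^2$ for all $a,b$, then $E\sup Y\le E\sup Y'$.
* (G3) (Sudakov) For the $L^2$-distance of a process $Y$, the index set has an $\varepsilon$-net of cardinality at most $\exp(C(E\sup Y)^2/\varepsilon^2)$.

**Proof of Theorem 2.** The idea is to approximate the truncated sums, simultaneously for all $n$ between $\sqrt N$ and $N$, by a sum of conditionally independent vectors. The expected maximum of the corresponding Gaussian vector is then compared with $\Gamma_N$.

*Step 1: truncation.* We have $|\bar f(x)|\le F(x)+C(1+x)$, and the middle condition in (A) passes from the functions $f$ to the functions $\bar f$. Choose $C\ge1$ so that $H(x)=F(x)+Ce^{x/(2p)}$ dominates every $|\bar f|$. After lowering $p$ slightly, keeping $p>2$, Hölder's inequality gives a $\delta\in(0,\frac14)$ with

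$$\int_0^\infty H(x)^pe^{-(1-3\delta)x}dx<\infty.\tag{2.5}$$

Fix $\eta\in(0,\frac14)$ with $\theta:=\frac12-\eta>1/p$, and put

$$f_n=\bar f\,1\{H\le n^\theta\},\qquad T_n(f)=n^{-1/2}\sum_{i\le n}f_n(nD_{i,n}).$$

Then $f_n$ vanishes outside $(0,C\log n]$. Since $\theta(p-1)>\frac12$, (2.5) gives

$$\int_{\{H>n^\theta\}}(1+x)H\,d\mu\le Cn^{-1/2},\qquad\int_{\{H>n^\theta\}}H^2e^{-(1-3\delta)x}dx\le Cn^{-c}.\tag{2.6}$$

As $\bar f$ is orthogonal to $1$ and $x$ in $L^2(\mu)$, it follows that

$$|\mu f_n|+|\mu(xf_n)|\le Cn^{-1/2}.\tag{2.7}$$

By Theorem 1, $\max_inD_{i,n}=O(\log n)$ a.s. So Lemma 1(c) shows that almost surely, for large $n$,

$$\|S_n-\sqrt n\,T_n\|\le K\max_iF(nD_{i,n})+O(\log n).\tag{2.8}$$

Steps 2–7 prove that, under (A) alone,

$$\Gamma_N^{-1}\max_{n\le N}\sup_fT_n(f)\to1\quad\text{a.s.}\tag{2.9}$$

*Step 2: the Gaussian process.* The covariance of $G_n(f)$ and $G_m(g)$ depends on $n,m$ only through $\lambda=m/n$, and equals

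$$R_\lambda(f,g)=\sqrt\lambda\int_0^\infty\bar f(x)\bar g(\lambda x)e^{-(1+\lambda)x/2}dx .$$

We have $\sup_{f,g}|R_\lambda(f,g)|\to0$ as $\lambda\to\infty$. To see this, replace $\bar f,\bar g$ by $H$, and approximate $He^{-x/2}$ in $L^2(dx)$ by functions with compact support in $(0,\infty)$.

The finite-dimensional central limit theorem, Fatou's lemma and (A) give $\Gamma_1<\infty$. By (G1),

$$\Gamma_N\le\Gamma_1+\sigma\sqrt{2\log N},\qquad\Gamma_{N+1}\le\Gamma_N+C.\tag{2.10}$$

Given a small $\varepsilon>0$, take $f$ with $\mu\bar f^2\ge\sigma^2-\varepsilon$ and an integer $Q\ge2$ with $|R_\lambda(f,f)|\le\varepsilon$ for $\lambda\ge Q$. By (G2) we may compare the variables $G_{Q^i}(f)$, $Q^i\le N$, with independent normal variables of variance $\sigma^2-2\varepsilon$. This gives

$$\liminf_{N\to\infty}\Gamma_N/\sqrt{2\log\log N}\ge\sigma.\tag{2.11}$$

*Step 3: discretization.* Let $N$ be large, $L=\log N$ and $\mathcal N_N=\{\lfloor\sqrt N\rfloor,\dots,N\}$. By (G3), $\mathcal F$ has a $1/L$-net $\mathcal F_N$ for the distance $(\mu(\bar f-\bar g)^2)^{1/2}$ with $\log|\mathcal F_N|\le CL^2$. Let $\pi f$ be a nearest point of the net. Put $\mathcal T=\mathcal N_N\times\mathcal F_N$, so that $\log|\mathcal T|\le CL^2$.

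Multiplication by $\lfloor\sqrt N\rfloor$ maps $\{1,\dots,\lfloor\sqrt N\rfloor\}$ into $\mathcal N_N$ and preserves the law of $G$. So, by (G1), restricting $k$ to $\mathcal N_N$ in the definition of $\Gamma_N$ changes it by at most $C$. Again by (G1),

$$E\max_{n\le N}\sup_f\big(G_n(f)-G_n(\pi f)\big)\le2\Gamma_1+L^{-1}\sqrt{2L}.$$

Hence

$$\big|E\max_{\mathcal T}G-\Gamma_N\big|\le C.\tag{2.12}$$

For $n\in\mathcal N_N$, apply Lemma 1(b) with $u=k=n$, $\Phi=\{f_n-(\pi f)_n\}$, $s=1/L$, $M=2n^\theta$ and $t=3L$. Here $EY_n\le C\sqrt n$, by (A) and (2.6). Using (2.7) for the centring, we get

$$P\Big(\max_{n\in\mathcal N_N}\sup_f|T_n(f)-T_n(\pi f)|>C\Big)\le CN^{-2}.\tag{2.13}$$

*Step 4: independent blocks.* Divide $(0,1)$ into $h=\lfloor N^{\eta/2}\rfloor$ equal blocks. For $n\in\mathcal N_N$ we have $h\le Cn^\eta$ and $n/h\ge N^{1/4}$. Let $k_j(n)-1$ be the number of $U_i$, $i<n$, in block $j$. By Bernstein's inequality, with probability at least $1-N^{-1}$,

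$$|k_j(n)-n/h|\le L\sqrt{n/h}\quad\text{for all }j\le h\text{ and }n\in\mathcal N_N.\tag{2.14}$$

Until (2.22) we condition on the blocks in which $U_1,\dots,U_{N-1}$ fall, and we assume (2.14). All estimates are uniform in this conditioning. The points in the different blocks, rescaled to $(0,1)$, are then independent uniform samples. Denote their spacings by $D^j_{i,k}$ and put

$$\xi_j(n,f)=n^{-1/2}\sum_{i\le k_j(n)}f_n\Big(\frac nhD^j_{i,k_j(n)}\Big),\qquad(n,f)\in\mathcal T .$$

The vectors $\xi_1,\dots,\xi_h$ are independent. Inserting one block boundary as an extra point removes one term from $T_n(f)$ and adds two. Therefore

$$\Big|T_n(f)-\sum_j\xi_j(n,f)\Big|\le3hn^{-\eta}\le C.\tag{2.15}$$

Lemma 1(b) for the single function $f_n$, together with (2.7) and (2.14), gives

$$P\big(|\xi_j(n,f)|>Cth^{-1/2}\big)\le C\exp(2L^2-t),\qquad t\ge1.$$

A union bound over $\mathcal T$ yields

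$$E\max_{\mathcal T}|\xi_j|^3\le CL^6h^{-3/2}.\tag{2.16}$$

*Step 5: means and covariances.* Fix a block $j$ and two indices $(n,f),(m,g)\in\mathcal T$ with $n\le m$. Put

$$\lambda=m/n,\quad u=n/h,\quad v=m/h,\quad k=k_j(n),\quad l=k_j(m),\quad\psi(x)=g_m(\lambda x),$$

and write $\Sigma_r(\phi)=\sum_{i\le r}\phi(uD^j_{i,r})$. Then $\sqrt n\,\xi_j(n,f)=\Sigma_k(f_n)$ and $\sqrt m\,\xi_j(m,g)=\Sigma_l(\psi)$.

Let $\epsilon=k/u-1=O(Lu^{-1/2})$. For $x,y\le CL$, Taylor expansion of the densities of one and of two of the variables $uD^j_{i,k}$ gives

$$p_1(x)=\frac{k-1}u\Big(1-\frac xu\Big)^{k-2}=e^{-x}\big\{1+\epsilon(1-x)+O(L^4/u)\big\},$$

$$p_2(x,y)=\frac{(k-1)(k-2)}{u^2}\Big(1-\frac{x+y}u\Big)^{k-3}=p_1(x)p_1(y)\Big\{1-\frac{(1-x)(1-y)}u+O(L^3u^{-3/2})\Big\}.$$

By (2.7), $\int f_np_1=O(n^{-1/2}+L^4/u)$ and $\int(1-x)f_np_1=O(L^2u^{-1/2})$. The first of these estimates gives

$$\Big|\sum_jE\xi_j(n,f)\Big|\le C(1+hL^4n^{-1/2})\le C.\tag{2.17}$$

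If $\phi$ vanishes outside $(0,CL]$ and $\mu\phi^2\le C$, the two estimates give

$$\begin{aligned}\operatorname{Cov}(\Sigma_k(f_n),\Sigma_k(\phi))&=k\int f_n\phi\,p_1-k\int f_np_1\int\phi\,p_1\\&\quad+k(k-1)\iint f_n(x)\phi(y)\{p_2(x,y)-p_1(x)p_1(y)\}\,dx\,dy\\&=u\,\mu(f_n\phi)+O(L^3u^{1/2}).\end{aligned}\tag{2.18}$$

In particular, every coordinate of $\xi_j$ has variance at most $C/h$.

We first deal with distant stages. The variable $\Sigma_l(\psi)$ is a symmetric function of $l-1$ independent points, and $\Sigma_k(f_n)$ depends on the first $k-1$ of them. Conditioning on these points multiplies the variance of the part of order $r\ge1$ in the Hoeffding decomposition of $\Sigma_l(\psi)$ by $\binom{k-1}r/\binom{l-1}r\le(k-1)/(l-1)$ (cf. Dembo, Kagan and Shepp, 2001). Hence

$$h\,|\operatorname{Cov}(\xi_j(n,f),\xi_j(m,g))|\le C\lambda^{-1/2}.\tag{2.19}$$

Next let $\lambda\le1+\delta$. Then $\mu\psi^2\le C$ by (2.5). We bound the variance of $\Delta=\Sigma_l(\psi)-\Sigma_k(\psi)$ by the Efron–Stein inequality $\operatorname{Var}\Delta\le\sum_iE(\Delta-\Delta_i)^2$, where $\Delta_i$ is computed with the $i$th point of the block deleted.

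For $r\in\{k,l\}$, deleting a point that is present at stage $r$ changes $\Sigma_r(\psi)$ by

$$g_m(A)+g_m(B)-g_m(A+B),$$

where $(A,B)$ has the law of $(vD_{1,r},vD_{2,r})$. For large $N$ this pair has density at most $Ce^{-(1-2\delta)(x+y)}$. So the change has bounded $p$th moment, by (2.5).

There are $l-k$ points present at stage $l$ but not at stage $k$. For any other point the two changes cancel, unless one of its neighbours at stage $l$ is among these $l-k$ points. This has probability at most $2(l-k)/(l-1)$. With $\kappa=\frac12-\frac1p$, Hölder's inequality and (2.14) give

$$\operatorname{Var}\Delta\le C(l-k)+Ck\Big(\frac{l-k}l\Big)^{2\kappa}\le Cu\big(\lambda-1+Lu^{-1/2}\big)^{2\kappa}.$$

Together with (2.18) and the Cauchy–Schwarz inequality, this shows that

$$h\operatorname{Cov}(\xi_j(n,f),\xi_j(m,g))=\lambda^{-1/2}\mu(f_n\psi)+O\big((\lambda-1)^\kappa+N^{-c}\big).$$

By (2.6), removing the truncations in $\mu(f_n\psi)$ costs $O(N^{-c})$. Also

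$$|\lambda^{-1/2}e^{-x}-\lambda^{1/2}e^{-(1+\lambda)x/2}|\le C(\lambda-1)(1+x)e^{-x},$$

and $\int(1+x)H(x)H(\lambda x)\,\mu(dx)\le C$ by (2.5). Therefore

$$h\operatorname{Cov}(\xi_j(n,f),\xi_j(m,g))=R_\lambda(f,g)+O\big((\lambda-1)^\kappa+N^{-c}\big),\qquad\lambda\le1+\delta.\tag{2.20}$$

*Step 6: Gaussian comparison.* Let $Z$ be a centred Gaussian vector on $\mathcal T$ with the covariance of $\sum_j\xi_j$. The covariances of $Z$ and $G$ need not be close when $\lambda$ is of moderate size. Nevertheless, we claim that

$$E\max_{\mathcal T}Z=(1+o(1))\,\Gamma_N.\tag{2.21}$$

Fix $\varepsilon>0$. By (2.19), (2.20) and Step 2, there are $\tau>0$ and an integer $Q$, not depending on $N$, with the following property. For large $N$, the covariances of $Z$ and $G$ differ by at most $\varepsilon^2$ whenever $\log\lambda\le\tau$ or $\log\lambda\ge(Q-1)\tau$.

Partition $\mathcal T$ into $Q$ classes according to the residue of $\lfloor\tau^{-1}\log n\rfloor$ modulo $Q$. Within a class the bound $\varepsilon^2$ applies to all pairs. Put also $a(n)=\lfloor L^{2/\kappa}\log n\rfloor$. If $a(n)=a(m)$, the covariances differ by at most $CL^{-2}$, by (2.20). Define

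$$Y(n,f)=2\varepsilon\,\zeta_{a(n)}+C_1L^{-1}\zeta'_{n,f},$$

where the $\zeta,\zeta'$ are standard normal variables, independent of each other and of $G$ and $Z$. If $C_1$ is large enough, then for $s,t$ in the same class

$$\big|E(Z_s-Z_t)^2-E(G_s-G_t)^2\big|\le E(Y_s-Y_t)^2 .$$

Apply (G2) to $Z$ and $G+Y$, and then to $G$ and $Z+Y$. It follows that the expected maxima of $Z$ and $G$ over a class differ by at most

$$E\max_{\mathcal T}Y\le2\varepsilon\sqrt{2\log(L^{1+2/\kappa}+1)}+C_1L^{-1}\sqrt{2\log|\mathcal T|}\le C\varepsilon\sqrt{\log\log N}+C.$$

By (G1), for either process the expected maximum over $\mathcal T$ is within $C\sqrt{\log Q}$ of the largest expected maximum over a class. Since $\varepsilon$ is arbitrary, (2.11) and (2.12) give (2.21).

*Step 7: Gaussian approximation and almost sure convergence.* Put $\xi_j'=\xi_j-E\xi_j$. Write $Z=\sum_jZ_j$, where the $Z_j$ are independent, centred, Gaussian and have the covariances of the $\xi_j'$. The bound (2.16) holds for $\xi_j'$ as well. It also holds for $Z_j$, whose coordinates have variance at most $C/h$.

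With $\beta=\log|\mathcal T|$, let $\Psi(z)=\beta^{-1}\log\sum_{t\in\mathcal T}e^{\beta z_t}$. Then $\max z\le\Psi(z)\le\max z+1$. The $r$th derivative of $\Psi$ at $z$ in a direction $w$ is $\beta^{r-1}$ times the $r$th cumulant of $w$ under the weights proportional to $e^{\beta z_t}$. Hence, if the first three derivatives of $\varphi$ are bounded by an absolute constant, the third derivative of $\varphi\circ\Psi$ in direction $w$ is at most $C\beta^2\max|w_t|^3$ in absolute value.

Replace the $\xi_j'$ by the $Z_j$ one at a time and expand to second order. The terms of order at most two cancel, so

$$\Big|E\varphi\Big(\Psi\Big(\sum_j\xi_j'\Big)\Big)-E\varphi(\Psi(Z))\Big|\le C\beta^2L^6h^{-1/2}\le CN^{-c}.$$

For $t>0$, choose $\varphi$ between the indicators of $\{|z-E\max Z|>t+2\}$ and $\{|z-E\max Z|>t+1\}$. Then (G1) gives

$$P\Big(\Big|\max_{\mathcal T}\sum_j\xi_j'-E\max_{\mathcal T}Z\Big|>t+3\Big)\le2e^{-ct^2}+CN^{-c}.\tag{2.22}$$

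Now remove the conditioning, and put $V_N=\max_{n\in\mathcal N_N}\sup_fT_n(f)$. By (2.13)–(2.15), (2.17), (2.21) and (2.22), for each $\varepsilon>0$ and all large $N$,

$$P(|V_N-\Gamma_N|>\varepsilon\Gamma_N)\le2\exp(-c\varepsilon^2\Gamma_N^2)+CN^{-c}.\tag{2.23}$$

Let $N_1=16$, and let $N_{j+1}$ be the least $N>N_j$ such that $N=N_j^2$ or $\Gamma_N\ge\Gamma_{N_j}+1$. Then $j\le C+\Gamma_{N_j}+\log_2\log_2N_j$. By (2.11) and (2.10), for large $j$ we have both $j\le C\Gamma_{N_j}^2$ and $j\le C\log N_j$. So (2.23) is summable along $(N_j)$, and $V_{N_j}/\Gamma_{N_j}\to1$ a.s.

The set $\mathcal N_{N_{j+1}}$ contains all integers from $N_j$ to $N_{j+1}$, and $\Gamma_{N_j}\uparrow\infty$. Hence (2.9) holds along $(N_j)$. Finally, $\Gamma_{N_{j+1}}\le\Gamma_{N_j}+C$ by (2.10), so (2.9) follows by monotonicity.

*Step 8: conclusion.* The class $-\mathcal F$ has the same $\Gamma_n$, so (2.9) also holds with $\|T_n\|$ in place of $\sup_fT_n(f)$. We use the elementary fact that, if $b_n\uparrow\infty$ and $\sup_ny_n>0$, then

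$$\limsup_n y_n/b_n=\limsup_n\,b_n^{-1}\max_{k\le n}y_k.\tag{2.24}$$

In (i), the condition $\mu F^4<\infty$ implies the condition on $J$, by (1.3). Theorem 1 and (2.8) give $\|n^{-1/2}S_n-T_n\|=o(\Gamma_n)$ a.s. So (i) follows from (2.9) and (2.24).

The sufficiency of the conditions in (ii) follows in the same way from Theorem 1, (2.8) and (2.9). Conversely, suppose that $\limsup\|S_n\|/(\sqrt n\,b_n)=\ell<\infty$ a.s. By Lemma 2, $J(\varepsilon\sqrt n\,b_n)<\infty$ for every $\varepsilon>2\ell$. Then Theorem 1 and (2.8) give $\limsup\|T_n\|/b_n\le(2K+1)\ell$. By (2.9) and (2.24), $\limsup\Gamma_n/b_n\le(2K+1)\ell$. This proves both necessity statements. □

**Proof of Theorem 3.** The lower bound in (1.6) is (2.11). Put $s_{-1}=1$ and $s_k=2^{-2^k}$ for $k\ge0$. Below, the $\zeta$'s are independent standard normal variables, independent of $G$.

For the upper bound, divide $\{1,\dots,n\}$ into at most $1+\log n$ groups according to $\lfloor\log m\rfloor$. Let $k_n$ be the least $k$ with $s_k\le1/n$, and define

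$$Y_m=\sum_{k=0}^{k_n}\omega(s_{k-1})\,\zeta_{k,\lfloor s_k^{-1}\log m\rfloor}.$$

Two distinct members $m,m'$ of a group satisfy $|\log(m/m')|\ge1/n$, so their integer parts first differ at some level $k\le k_n$. Then $|\log(m/m')|\le s_{k-1}$, and

$$E(G_m(f)-G_{m'}(g))^2\le2\mu(\bar f-\bar g)^2+2\omega(s_{k-1})^2\le2\mu(\bar f-\bar g)^2+E(Y_m-Y_{m'})^2 .$$

Compare $G_m(f)$ with $\sqrt2\,G_1(f)+Y_m$ by (G2). The expected supremum over one group is at most

$$\sqrt2\,\Gamma_1+\sum_{k\le k_n}\omega(s_{k-1})\sqrt{2\log(1/s_k)}\le C_0I_n(\omega)+O(1).$$

Here we used that $\omega$ is non-decreasing and that the integral of $t^{-1}(\log(1/t))^{-1/2}$ over $[s_{k-1},s_{k-2}]$ is of exact order $2^{k/2}$. Combining the groups by (G1) gives (1.6).

For the last assertion, fix $k_0\ge3$ such that $d_f\ge w$ on $(0,s_{k_0-1}]$, and let $k_1$ be the largest $k$ with $ns_k\ge1$. Put $\ell_k=\lceil ns_k\rceil$ and $r_k=s_{k-1}/(8s_k)$. Consider the integers

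$$m=n-\sum_{k=k_0}^{k_1}a_k\ell_k,\qquad a_k\in\{0,\dots,r_k-1\}.$$

We have $\sum_{k<j\le k_1}r_j\ell_j\le ns_k/2$ for $k\ge k_0-1$. So if the digits of $m$ and $m'$ first differ at $k$, then $s_{k+1}\le|\log(m/m')|\le s_{k_0-1}$.

Put $w_k=w(s_{k+1})$ for $k\le k_1$ and $w_{k_1+1}=0$, and define

$$Y_m=2^{-1/2}\sum_{k=k_0}^{k_1}(w_k-w_{k+1})\,\zeta_{a_{k_0},\dots,a_k}.$$

For $m,m'$ as above, $E(Y_m-Y_{m'})^2\le w_k^2\le E(G_m(f)-G_{m'}(f))^2$. Choose the digits one after another so as to maximize the next term. With (G2) and summation by parts, this gives

$$\Gamma_n\ge E\max_mY_m\ge c\sum_k(w_k-w_{k+1})2^{k/2}\ge c\sum_kw_k2^{k/2}\ge c_0I_n(w)-O(1),$$

with absolute constants. □

**Proof of Corollary 1.** By (G3) the functions $\bar fe^{-x/2}$ form a totally bounded subset of $L^2(dx)$. Dilations act on this space as a strongly continuous group of isometries, so $\omega(t)\to0$ as $t\downarrow0$. Hence $\Gamma_n=o(\sqrt{\log n})$ by (1.6), and (1.5) gives the first claim.

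By (1.5) and (2.24), the upper limit in (1.7) equals $\limsup\Gamma_n/\sqrt{2\log\log n}$. In view of (2.11), this gives the criterion. Finally, (1.8) implies $I_n(\omega)=o(\sqrt{\log\log n})$, and (1.6) applies. □

**Proof of Corollary 2.** (a) We may assume that $b_n\uparrow\infty$. Write $\Gamma_n(f)$ for $\Gamma_n$ when $\mathcal F=\{f\}$. This is a continuous seminorm on $L^2(\mu)$. Put $\Lambda(f)=\sup_n\Gamma_n(f)/b_n$. By Theorem 2(i) and (2.24), it suffices to show that $\Lambda=\infty$ for the functions in question.

Fix $n$ and let $f(x)=\cos\tau x$. As $\tau\to\infty$, the covariance matrix of $(G_k(f))_{k\le n}$ tends to one half of the identity. Hence $\sup_\tau\Gamma_n(f)\ge c\sqrt{\log n}$, and $\Lambda$ is unbounded on the continuous functions with $|f|\le1$. The uniform boundedness principle gives a bounded continuous $f$ with $\Lambda(f)=\infty$. Writing $f=\int_0^1(1\{f>t\}-1\{f<-t\})\,dt$, we see that $\Lambda$ is also unbounded on indicators.

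For each $M$ the set $\{A:\Lambda(1_A)\le M\}$ is closed in the measure algebra. Suppose that it contained a ball with centre $A$. The identity $1_B=1_{A\cup B}-1_{A\setminus B}$ would give $\Lambda(1_B)\le2M$ for all $B$ of sufficiently small measure. Every Borel set is a disjoint union of a bounded number of such sets, so $\Lambda$ would be bounded on indicators. Hence these closed sets are nowhere dense, and (a) follows from Baire's theorem.

(b) A lacunary trigonometric series with square summable coefficients belongs to every $L^p$ over a period. So (A) holds and $\mu F^4<\infty$. Let $\lambda=e^t\in[1,\frac32]$ and $a=(1+\lambda)/2$. We have

$$\int_0^\infty\cos(2^ix)\cos(2^j\lambda x)e^{-ax}dx=\frac12\sum_\pm\frac a{a^2+(2^i\pm2^j\lambda)^2}.$$

Except when $i=j$ and the sign is minus, $|2^i\pm2^j\lambda|\ge c\,2^{\max(i,j)}$. These terms therefore add up to a Lipschitz function of $\lambda$. The affine correction in $\bar f$ changes $d_f(t)$ by $O(t)$. Thus, for the stated coefficients,

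$$d_f(t)^2=\sum_jc_j^2\,\frac{4^j(\lambda-1)^2}{a^2+4^j(\lambda-1)^2}+O(t)\sim\sum_{j>\log_2(1/t)}c_j^2,\qquad t\downarrow0.$$

So $d_f(t)$ and $\omega(t)$ are of exact order $(\log\frac1t)^{1/2-\beta}$ in the first case, and of exact order $(\log\frac1t)^{-1/2}(\log\log\frac1t)^{-\gamma}$ in the second. Theorem 3 and Corollary 1 give the stated rates.

For $\gamma=\frac12$, Theorem 3 gives a positive lower bound for $\liminf\Gamma_n/\sqrt{\log\log n}$ that does not depend on $j_0$. On the other hand, $\sigma^2\le C\sum_{j\ge j_0}c_j^2\to0$ as $j_0\to\infty$. So (1.7) fails for large $j_0$. □

**Proof of Theorem 4.** Necessity follows from Lemma 2. For sufficiency we may assume that $p<2$. Choose $\theta$ with $1/p<\theta<1-\alpha$, and let $f'=f1\{F\le n^\theta\}$. Since $\theta p>1$,

$$n\,\mu(F1\{F>n^\theta\})\le Cn^\theta,\qquad n\,\mu f'^2\le Cn^{2\theta}.$$

Apply Lemma 1(b) to the class of the functions $f'$, with $u=k=n$ and $t=2\log n$. By the Borel–Cantelli lemma, almost surely for large $n$,

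$$\sup_f|S_n(f')|\le C\big(E\|S_n^*\|+n^\theta\log n\big)=o(n^{1-\alpha}).$$

By Lemma 1(c), almost surely for large $n$,

$$\sup_f|S_n(f)-S_n(f')|\le K\max_iF(nD_{i,n})+Cn^\theta .$$

The right side is $o(n^{1-\alpha})$ a.s., by Theorem 1. □

**Proof of Corollary 3.** Let $a_n\to\infty$. By (1.3), $J(a_n)\le C\sum na_n^{-1/\beta}$. The intervals

$$\{x:\ |nx-1|<\min(a_n^{-1/\beta},1/(4n))\},\qquad n\ge2,$$

are disjoint, and almost everywhere on the $n$th one the integrand of $J(a_n)$ is at least $cn^2$. Hence $J(a_n)\ge c\sum_{n\ge2}\min(na_n^{-1/\beta},\frac14)$. So $J(a_n)$ is finite if and only if $\sum na_n^{-1/\beta}<\infty$.

For $a_n=\varepsilon n$ this means $\beta<\frac12$, and Theorem 4 gives the first claim. For $a_n=\varepsilon\sqrt{n\log\log n}$ it means $\beta<\frac14$, whatever the value of $\varepsilon$. So Theorem 2(ii) gives an infinite upper limit when $\frac14\le\beta<\frac12$. If $\beta<\frac14$, then $\mu F^4<\infty$, and splitting the integral for $d_f(t)^2$ at $|x-1|=4t$ gives $\omega(t)=O(t^{1/2-\beta})$. Corollary 1 now yields (1.7). □

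## References

Aly, E.-E.A.A., J. Beirlant and L. Horváth (1984), Strong and weak approximations of $k$-spacings processes, *Z. Wahrsch. Verw. Gebiete* **66**, 461–484.

Baryshnikov, Yu., P. Eichelsbacher, T. Schreiber and J.E. Yukich (2008), Moderate deviations for some point measures in geometric probability, *Ann. Inst. H. Poincaré Probab. Statist.* **44**, 422–446.

Beirlant, J. and M.C.A. van Zuijlen (1985), Empirical distribution functions and strong laws for functions of order statistics of uniform spacings, *J. Multivariate Anal.* **16**, 300–317.

Boucheron, S., G. Lugosi and P. Massart (2013), *Concentration Inequalities* (Oxford Univ. Press, Oxford).

Bourgain, J. (1988), Almost sure convergence and bounded entropy, *Israel J. Math.* **63**, 79–97.

Chatterjee, S. (2005), A simple invariance theorem, arXiv:math/0508213.

Chernozhukov, V., D. Chetverikov and K. Kato (2013), Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors, *Ann. Statist.* **41**, 2786–2819.

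Darling, D.A. (1953), On a class of problems related to the random division of an interval, *Ann. Math. Statist.* **24**, 239–253.

Deheuvels, P. (1982), Strong limiting bounds for maximal uniform spacings, *Ann. Probab.* **10**, 1058–1065.

Dembo, A., A. Kagan and L.A. Shepp (2001), Remarks on the maximum correlation coefficient, *Bernoulli* **7**, 343–350.

Devroye, L. (1981), Laws of the iterated logarithm for order statistics of uniform spacings, *Ann. Probab.* **9**, 860–867.

Devroye, L. (1982), Upper and lower class sequences for minimal uniform spacings, *Z. Wahrsch. Verw. Gebiete* **61**, 237–254.

Dudley, R.M. and W. Philipp (1983), Invariance principles for sums of Banach space valued random elements and empirical processes, *Z. Wahrsch. Verw. Gebiete* **62**, 509–552.

Einmahl, J.H.J. and M.C.A. van Zuijlen (1988), Strong bounds for weighted empirical distribution functions based on uniform spacings, *Ann. Probab.* **16**, 108–125.

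Einmahl, J.H.J. and M.C.A. van Zuijlen (1992), Glivenko–Cantelli-type theorems for weighted empirical distribution functions based on uniform spacings, *Statist. Probab. Lett.* **13**, 411–419.

Koukoulopoulos, D. and J. Maynard (2020), On the Duffin–Schaeffer conjecture, *Ann. of Math.* **192**, 251–307.

Krebs, J. (2021), On the law of the iterated logarithm and strong invariance principles in stochastic geometry, arXiv:2002.09764.

Le Cam, L. (1958), Un théorème sur la division d'un intervalle par des points pris au hasard, *Publ. Inst. Statist. Univ. Paris* **7**, 7–16.

Lo, G.S. (2014), Gaussian approximations and related questions for the spacings process, arXiv:1406.7427.

Massart, P. (2000), About the constants in Talagrand's concentration inequalities for empirical processes, *Ann. Probab.* **28**, 863–884.

Pyke, R. (1965), Spacings, *J. Roy. Statist. Soc. Ser. B* **27**, 395–449.

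Talagrand, M. (1996), New concentration inequalities in product spaces, *Invent. Math.* **126**, 505–563.
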